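# Learning constant-depth circuits under replica-symmetric spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-degree polynomial regression learns constant-depth circuits when the input bits are independent. Its recent extensions to Gibbs measures rely on strong mixing properties. For the Sherrington–Kirkpatrick model they reach inverse temperatures $\beta<1/2$, whereas the critical value is $1$. We prove that, for every $\beta\le1$ and with high probability over the disorder, every circuit of depth $d$ and size $s$ has an $\varepsilon$-approximation of degree $O(\log^{d-1}s\,\log(1/\varepsilon))$. This is the same degree as under the uniform distribution, and it gives agnostic learning in quasipolynomial time. The result holds for every mixed $p$-spin model whose overlap is quantitatively concentrated, including shattered models that do not mix rapidly. The proof uses only entrywise bounds on low-order correlations.

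**Keywords:** agnostic learning, constant-depth circuits, low-degree approximation, spin glasses, cavity method.

## 1. Introduction

Approximation by low-degree polynomials is a basic tool of computational learning theory. Linial, Mansour and Nisan [11] used it to learn constant-depth circuits under the uniform distribution, and Tal [14] found the optimal degree. The method tolerates arbitrary label noise [9] and extends to product distributions [3, 7].

However, input features are seldom independent. Kanade and Mossel [10] proposed to replace independence by the rapid mixing of a Markov chain. Chandrasekaran, Gaitonde, Moitra and Vasilyan [5] recently carried out this program for Ising models that satisfy a Poincaré inequality after every pinning of a set of spins.

The standard test case with dense interactions is the Sherrington–Kirkpatrick (SK) model
$$\mu(x)\propto\exp\Big(\frac{\beta}{\sqrt n}\sum_{i<j}J_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^n,$$
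with independent standard Gaussian couplings $J_{ij}$. The results of [5] cover $\beta<1/2$. Its authors single out the zero-field model up to $\beta=1$ as a notable high-temperature case that their assumptions do not capture. This leaves two questions. Are constant-depth circuits learnable throughout the high-temperature phase? Does learnability survive in spin glasses that mix slowly?

### 1.1 Our contribution

We answer both questions positively. The argument has two parts.

The first is deterministic. If correlations of order $k\le n^a$ are at most $n^{-ak}$, for some constant $a>0$, then constant-depth circuits have approximations of the same degree as under the uniform distribution. No Markov property or functional inequality is assumed.

The second shows that a mean-field spin glass has this property whenever the overlap of two independent samples is sufficiently concentrated. This covers the SK model for all $\beta\le1$, critical point included. It also covers the pure $p$-spin model for every $\beta<\sqrt{2\log2}$ when $p$ is large.

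### 1.2 Outline of the paper

Section 2 presents the model, the hypotheses and examples. Section 3 states the results, compares them with earlier work and applies them to learning. Section 4 proves the approximation theorem, and Section 5 proves the correlation bounds. Two auxiliary lemmas are proved in the appendices.

## 2. Model

### 2.1 Some definitions and notations

For a probability measure $\mu$ on $\{\pm1\}^n$, write $\mu(f)$ for the mean of $f$ and $\|f\|_\mu=\mu(|f|^2)^{1/2}$. Put $\chi_S(x)=\prod_{i\in S}x_i$. The *overlap* of two configurations is $R(x,x')=n^{-1}\sum_ix_ix_i'$.

**Fourier expansion.** For $m\in(-1,1)^n$, let $\pi$ be the product measure with mean $m$. The functions
$$\phi_S=\prod_{i\in S}\phi_i,\qquad \phi_i=\frac{x_i-m_i}{\sqrt{1-m_i^2}},$$
form an orthonormal basis of $L^2(\pi)$. We write $\hat f(S)=\pi(f\phi_S)$, $f^{=k}=\sum_{|S|=k}\hat f(S)\phi_S$ and $f^{\le k}=\sum_{j\le k}f^{=j}$.

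**Circuits.** For $d\ge2$ and $s\ge n$, let $\mathsf{AC}(d,s)$ be the class of $\{0,1\}$-valued functions computed by unbounded fan-in AND/OR/NOT circuits of depth at most $d$ and size at most $s$. It is closed under fixing inputs.

### 2.2 Mean-field spin glasses

Fix a nonzero polynomial $\xi(y)=\sum_{p\ge2}\beta_p^2y^p$ and a field $h\in\mathbb R$. With independent standard Gaussian couplings, called the *disorder*, set
$$H(x)=\sum_p\frac{\beta_p}{n^{(p-1)/2}}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \mu(x)\propto e^{H(x)+h\sum_ix_i}.$$
Then $\mathbb E H(x)H(x')=n\xi(R(x,x'))$.

### 2.3 Hypotheses

The first hypothesis concerns a single, arbitrary measure $\mu$. Here $a\in(0,1)$.

**Decay hypothesis $(\mathbf H_1^a)$.** *There is $m$ with $1-m_i^2\ge n^{-a/10}$ for all $i$, such that*
$$|\mu(\phi_S)|\le n^{-a|S|}\qquad\text{whenever }|S|\le n^a.$$

The second is a quantitative form of replica symmetry. Here $\theta\in(0,1/4]$.

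**Overlap hypothesis $(\mathbf H_2^\theta)$.** *There is $q\in[0,1]$ such that, for all large $n$,*
$$\mathbb E\,\mu^{\otimes2}\big(|R-q|>n^{-\theta}\big)\le e^{-n^\theta}.$$

The third is explicit. Let
$$I(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big]\ge \tfrac{y^2}2+\tfrac{y^4}{12}.$$

**Second moment hypothesis $(\mathbf H_3)$.** *We have $h=0$ and, for some $c_0>0$,*
$$I(y)-\frac{\xi(1)\xi(y)}{\xi(1)+\xi(y)}\ge c_0y^4\qquad(0\le y\le1).$$

**Lemma 2.1.** *$(\mathbf H_3)$ implies $(\mathbf H_2^{1/20})$ with $q=0$.*

The proof, in Appendix A, uses Talagrand's truncated second moment method [15].

### 2.4 Examples

*The SK model.* Here $\xi(y)=\beta^2y^2/2$. The fraction in $(\mathbf H_3)$ is at most $\xi(y)$, so $(\mathbf H_3)$ holds for every $0<\beta\le1$.

*The pure $p$-spin model.* Here $\xi(y)=\beta^2y^p$ and $h=0$. The fraction is at most $\min(\beta^2/2,\beta^2y^p)$. If $\beta<\sqrt{2\log2}$, choose $y_0<1$ with $I(y_0)>\beta^2/2$. Treating $y\ge y_0$ and $y\le y_0$ separately shows that $(\mathbf H_3)$ holds as soon as $\beta^2y_0^{p-2}\le1/2$.

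*Models with a field.* By Markov's inequality, $(\mathbf H_2^{1/4})$ follows from any bound $\mathbb E\mu^{\otimes2}(e^{cn(R-q)^2})\le C$. See [16, Chapters 1 and 13] for bounds of this type for the SK model with a field.

## 3. Main results

### 3.1 Approximation under independence

We first recall the uniform case, $m=0$.

**Theorem 3.1 (Tal [14]).** *There is an absolute constant $C_0$ such that, with $t=t(d,s)=(C_0\log s)^{d-1}\ge1$, the uniform Fourier coefficients of every $f\in\mathsf{AC}(d,s)$ satisfy, for all $k\ge0$,*
$$\sum_{|S|\ge k}\hat f(S)^2\le2e^{-k/t},\qquad \sum_{|S|=k}|\hat f(S)|\le t^k.$$

### 3.2 Approximation for spin glasses

**Theorem 3.2 (Approximation under decay).** *For $a\in(0,1)$ and $d\ge2$ there are $b,C,n_0>0$ with the following property. Let $n\ge n_0$, let $\mu$ satisfy $(\mathbf H_1^a)$, and let $\varepsilon\in(0,1/2)$ and $s$ satisfy $\log(s/\varepsilon)\le n^b$. Then every $f\in\mathsf{AC}(d,s)$ admits a polynomial $p_f$ with*
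$$\|f-p_f\|_\mu\le\varepsilon,\qquad \deg p_f\le C(\log s)^{d-1}\log(1/\varepsilon).$$

**Theorem 3.3 (Overlap concentration implies decay).** *Under $(\mathbf H_2^\theta)$, the Gibbs measure satisfies $(\mathbf H_1^{\theta/20})$ with probability $1-O(n^{-2})$ over the disorder. If $q=h=0$, one may take $m=0$.*

**Remark 3.1.** One event of the disorder serves all circuits, including circuits built from the couplings. This is what PAC learning under a given distribution requires, and it is the source of the difficulty. For $h=0$ and a circuit fixed before the disorder is drawn, approximation is immediate because $\mathbb E\mu$ is uniform.

### 3.3 Comparison with other results

**Pinned Poincaré inequalities.** The same degree is obtained in [5] for many Ising models, including the SK model with $\beta<1/2$. That work also treats halfspaces, monotone functions and other classes. Our results concern circuits only, and they do not cover the zero-field SK model with $\beta>1$.

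**Local samplers.** The first version of [5], and Feng, Yang, Yu and Zhang [6], learn constant-depth circuits under bounded-degree graphical models with suitable local samplers. The models here have complete interaction graphs.

**Slowly mixing measures.** For $\sqrt{\log2}<\beta<\sqrt{2\log2}$ and large $p$, the pure $p$-spin measure is shattered into well-separated clusters of exponentially small mass [8]. It therefore has no dimension-free Poincaré inequality. Our results apply in this range.

**Pseudorandomness.** Raz and Tal [13] used the second bound of Theorem 3.1 to show that certain weakly correlated distributions fool circuits. Braverman [4] showed that exact polylogarithmic independence does. Approximate independence alone does not suffice [1]. In $(\mathbf H_1^a)$ the correlations decay geometrically with their order, and we must control squares of approximating polynomials, which can be very large pointwise.

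### 3.4 Application to learning

We use the following theorem of [9]. Suppose every member of a class of Boolean functions is within $\varepsilon$ in $L^2(\mu)$ of a polynomial of degree $k$. Then $L^1$ polynomial regression agnostically learns the class under $\mu$, with excess error $O(\varepsilon)$ and confidence $0.99$, in time $\mathrm{poly}(n^k,1/\varepsilon)$. Combining it with Lemma 2.1 and Theorems 3.2 and 3.3 gives our learning result.

**Corollary 3.1.** *Fix $d$ and a model satisfying $(\mathbf H_2^\theta)$, for instance the SK model with $\beta\le1$. There is $b>0$ such that, with probability $1-O(n^{-2})$ over the disorder, the following holds whenever $\varepsilon\in(0,1/2)$ and $\log(s/\varepsilon)\le n^b$. For every law of $(X,Y)\in\{\pm1\}^n\times\{0,1\}$ with $X\sim\mu$, polynomial regression on independent examples runs in time*
$$n^{O((\log s)^{d-1}\log(1/\varepsilon))}$$
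*and, with probability at least $0.99$, returns a classifier whose error is at most*
$$\min_{f\in\mathsf{AC}(d,s)}\Pr(f(X)\ne Y)+\varepsilon.$$

The learner does not need to know the couplings.

## 4. Approximation

### 4.1 Notations

Fix $\mu$ satisfying $(\mathbf H_1^a)$, with its product measure $\pi$. Throughout, $n$ is sufficiently large. The constants $c,C$ depend only on $a$, and in Section 4.5 also on $d$.

We have $\phi_i^2=1+\gamma_i\phi_i$ with $\gamma_i=-2m_i/\sqrt{1-m_i^2}$. Put $\gamma_S=\prod_{i\in S}\gamma_i$. The number $\Gamma=2n^{a/20}$ bounds $|\gamma_i|$, $|\phi_i|$ and $2/\sqrt{1-m_i^2}$.

Fix $f\in\mathsf{AC}(d,s)$, and put $t=t(d,s)$ and $\delta=1/(4t)$.

**Lemma 4.1.** *We have $\sum_S(1+\delta)^{|S|}\hat f(S)^2\le3$, and $\sum_{|S|=k}|\hat f(S)|\le(\Gamma t)^k$ for all $k$.*

The proof, in Appendix B, uses the two-sample reduction of Blais, O'Donnell and Wimmer [3]. A bound of the first type is also used in [5].

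### 4.2 Intuition

We show that the Fourier series of $f$ under $\pi$ also approximates $f$ under $\mu$. Random restrictions bound a generating function of the numbers $\|f^{=k}\|_\mu^2$ on a real segment, and the bound extends to a thin complex neighborhood.

In general this says little about Taylor coefficients. Ours are nonnegative up to a high order, which forces exponential decay, as in Pringsheim's theorem. We extract them by composing with a map of the disc, as in Barvinok's interpolation method [2]. Finally, Braverman's error-detecting circuits [4] identify the sum of the series with $f$.

### 4.3 Generating functions

Let $\hat\mu(S)=\mu(\phi_S)$ if $|S|\le n^a$, and $\hat\mu(S)=0$ otherwise. For $A,B\subseteq[n]$ and $j\ge0$, define the polynomials
$$\Phi_{A,B}(u)=\sum_{W\cap(A\cup B)=\emptyset}u^{|W|}\hat f(A\cup W)\hat f(B\cup W),$$
$$\Psi_j(u)=\sum_{|B|=|A|+j}\gamma_{A\cap B}\,\hat\mu(A\cup B)\,u^{|A|}\Phi_{A,B}(u)=\sum_k\psi_{j,k}u^k.$$
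Expanding $\phi_i^2=1+\gamma_i\phi_i$ gives
$$\phi_S\phi_{S'}=\sum_{W\subseteq S\cap S'}\gamma_{A\cap B}\,\phi_{A\cup B},\qquad A=S\setminus W,\quad B=S'\setminus W.$$
Consequently,
$$\psi_{j,k}=\mu\big(f^{=k}f^{=k+j}\big)\qquad\text{if }2k+j\le n^a.\tag{4.1}$$

We choose two constants depending only on $a$. In the unit disc slit along a radius, the harmonic measure of the unit circle, seen from $z$, tends to $0$ as $z\to0$. Choose $\kappa\in(0,1)$ so that it is at most $a/10$ for $|z|\le\kappa$. Then choose $\eta\in(0,1)$ so small that
$$|ye^{i\alpha}-1|\le\frac\kappa5\quad\text{whenever}\quad\frac{8^{-\eta}}{1+\eta}\le y\le2^\eta\ \text{ and }\ |\alpha|\le2\eta.\tag{4.2}$$

In Sections 4.3 and 4.4 we assume $t\le n^{a\eta/20}$. Define
$$g(\zeta)=(1+\delta)\big(1-(1-\zeta)^\eta\big),\qquad\lambda=\Big(\frac\delta{1+\delta}\Big)^{1/\eta}\ge n^{-a/4}.$$
The function $g$ vanishes at $0$ and has nonnegative Taylor coefficients. For $i=1,2,3$, put
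$$\zeta_i=1-2^{-i}\lambda,\qquad r_i=\sqrt{g(\zeta_i)}=\sqrt{1+\delta(1-2^{-i\eta})}.$$
Then $\zeta_i/\zeta_{i+1}\le1-\lambda/8$ and $r_3^2\le2$. Both $r_1$ and $r_2/r_1$ are at least $e^{c/t}$.

**Lemma 4.2.** *For $|\zeta|\le\zeta_3$, we have $|\Psi_0(g(\zeta))|\le4$, and $|\Psi_j(g(\zeta))|\le2n^{-aj/4}$ for $j\ge1$.*

*Proof.* Let $\Psi_{j,\ell}$ be the part of $\Psi_j$ with $|B|=\ell$, where $\ell\ge j$. Its weights satisfy $|\gamma_{A\cap B}\hat\mu(A\cup B)|\le(\Gamma n^{-a})^\ell$.

*On a disc.* For $|u|\le1+\delta$, Cauchy–Schwarz and Lemma 4.1 give $|u^{|A|}\Phi_{A,B}(u)|\le3$. Hence $|\Psi_{0,0}(u)|\le3$, and
$$|\Psi_{j,\ell}(u)|\le n^{2\ell}\qquad(\ell\ge1).\tag{4.3}$$

*On a segment.* Let $0\le u\le1-\eta\delta$. Fix each coordinate independently with probability $u$, to a value drawn from $\pi$, and call the restricted function $f_\rho$. If $V$ is the set of fixed coordinates, then
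$$\hat f_\rho(A)=\mathbf 1_{A\cap V=\emptyset}\sum_{W\subseteq V}\hat f(A\cup W)\phi_W.$$
By orthonormality,
$$\mathbb E_\rho\,\hat f_\rho(A)\hat f_\rho(B)=(1-u)^{|A\cup B|}\Phi_{A,B}(u).$$
Lemma 4.1 applies to each $f_\rho$. For $\ell\ge1$ it yields
$$|\Psi_{j,\ell}(u)|\le(\Gamma n^{-a})^\ell(\eta\delta)^{-2\ell}(\Gamma t)^{2\ell}=\big(16\eta^{-2}\Gamma^3t^4n^{-a}\big)^\ell\le n^{-a\ell/2}.\tag{4.4}$$

*Near the segment.* Let $u_0\in[0,1-\eta\delta]$ and $\varrho=1+\delta-u_0$. The disc with center $u_0$ and radius $\varrho/5\le1/4$ lies in $\{|u|\le1+\delta\}$, and one of its radii lies in the segment.

The two-constants theorem [12, Section 4.3] bounds $\log|\Psi_{j,\ell}|$ by the average of the logarithms of the bounds (4.3) and (4.4), weighted by harmonic measure. Thus, if $|u-u_0|\le\kappa\varrho/5$,
$$|\Psi_{j,\ell}(u)|\le n^{\ell[-a/2+(2+a/2)a/10]}\le n^{-a\ell/4}.$$

It remains to check that $g(\zeta)$ is such a point. The number $1+\delta-g(\zeta)=(1+\delta)(1-\zeta)^\eta$ has argument in $[-2\eta,2\eta]$ and modulus in $[8^{-\eta}\delta,\,2^\eta(1+\delta)]$. Take for $\varrho$ the point of $[(1+\eta)\delta,\,1+\delta]$ nearest to this modulus, and apply (4.2). Summing over $\ell\ge j$ proves the lemma. ∎

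### 4.4 Decay of the Fourier levels under $\mu$

Put $N=\lfloor n^{a/2}\rfloor$.

**Lemma 4.3.** *The following bounds hold.*

1. $\|f^{=k}\|_\mu\le4r_2^{-k}\le4e^{-ck/t}$ *for* $k\le2N$.
2. $\big\|\sum_{k\le N}z^kf^{=k}\big\|_\mu\le5$ *for complex $z$ with* $|z|=r_1$.

*Proof.* For $K\ge N$ and $\zeta\in\{\zeta_1,\zeta_2\}$, let $T_k$ be the Taylor polynomial of order $K$ of $g^k$, evaluated at $\zeta$. Since $g$ has nonnegative coefficients, $T_k\ge0$ and
$$0\le g(\zeta)^k-T_k\le(\zeta/\zeta')^Kg(\zeta')^k\qquad(\zeta<\zeta'<1).\tag{4.5}$$

Since $g(0)=0$, the sum $\sum_{k\le K}\psi_{j,k}T_k$ is the Taylor polynomial of order $K$ of $\Psi_j\circ g$, evaluated at $\zeta$. Moreover, $\sum_{i>K}(\zeta/\zeta_3)^i\le8\lambda^{-1}e^{-\lambda N/8}\le1$. Lemma 4.2 and Cauchy's estimates therefore give
$$\Big|\sum_{k\le K}\psi_{j,k}T_k\Big|\le\begin{cases}8,&j=0,\\4n^{-aj/4},&j\ge1.\end{cases}\tag{4.6}$$

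First take $K=\lfloor n^a/2\rfloor$, $\zeta=\zeta_2$ and $\zeta'=\zeta_3$. For $j=0$, all terms in (4.6) are nonnegative by (4.1). For $k\le2N$, (4.5) gives
$$T_k\ge r_2^{2k}-e^{-\lambda K/8}4^N\ge r_2^{2k}/2.$$
Hence
$$\sum_{k\le2N}r_2^{2k}\|f^{=k}\|_\mu^2\le16,\tag{4.7}$$
which proves the first bound.

Next take $K=N$, $\zeta=\zeta_1$ and $\zeta'=\zeta_2$. For $j,k\le N$, (4.1) and the first bound give $|\psi_{j,k}|\le16r_2^{-2k-j}$. By (4.5) and (4.6), for $1\le j\le N$,
$$\Big|\sum_{k\le N}r_1^{2k}\psi_{j,k}\Big|\le4n^{-aj/4}+16(N+1)e^{-\lambda N/8}r_2^{-j}.\tag{4.8}$$
For $|z|=r_1$,
$$\Big\|\sum_{k\le N}z^kf^{=k}\Big\|_\mu^2=\sum_{k\le N}r_1^{2k}\psi_{0,k}+2\,\mathrm{Re}\sum_{j=1}^Nz^j\sum_{k\le N-j}r_1^{2k}\psi_{j,k}.$$
Extending the inner sums to $k\le N$ adds at most $N^2$ terms, each of modulus at most $16(r_1/r_2)^N\le16e^{-cN/t}$. By (4.7) and (4.8), the total is at most $16+o(1)$. ∎

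### 4.5 Approximation error

Write $F^*=F^{\le N}$. We have controlled $f^*$, and must now show that it is close to $f$ under $\mu$. We use Braverman's version of probabilistic polynomials.

**Lemma 4.4 (Braverman [4]).** *Let $f\in\mathsf{AC}(d,s)$, let $\nu$ be any distribution, and let $\epsilon\in(0,1/2)$. Put $D=\lceil C\log(s/\epsilon)\log s\rceil^d$. There are a polynomial $P$ and a function $\mathcal E\in\mathsf{AC}(d+3,Cs^2D)$ such that*
$$\deg P\le D,\qquad\|P\|_\infty\le(2s)^D,\qquad\nu(\mathcal E)\le\epsilon,\qquad P=f\text{ on }\{\mathcal E=0\}.$$

**Lemma 4.5.** *Let $b=b(a,d)>0$ be small enough and put $L=\lceil n^b\rceil$. If $\log s\le L$, then $\|f-f^*\|_\mu\le e^{-2L}$.*

*Proof.* Put $k_1=L^{d+5}$. Apply Lemma 4.4 with $\nu=(\mu+\pi)/2$ and $\epsilon=e^{-k_1L}$, so that $D\le L^C$.

The functions $f$, $\mathcal E$, $f\mathcal E$ and their restrictions belong to $\mathsf{AC}(d+4,e^{4L})$, whose parameter is $t'=(4C_0L)^{d+3}$. For small $b$ we have $t'\le n^{a\eta/20}$ and $k_1,D\le N/2$. By Lemma 4.3, every $F$ in this class satisfies
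$$\sum_{k<j\le N}\|F^{=j}\|_\mu\le Ct'e^{-ck/t'}.\tag{4.9}$$

For $k=k_1$ this is at most $e^{-3L}$. Also $|\hat F(S)|\le\Gamma^{|S|}\pi(F)$, so $\|F^{\le k_1}\|_\infty\le n^{2k_1}\pi(F)$. Both $\pi(\mathcal E)$ and $\mu(\mathcal E)$ are at most $2e^{-k_1L}$. Splitting each expansion at degree $k_1$ therefore gives
$$\|\mathcal E^*\|_\mu+\|(f\mathcal E)^*\|_\mu+\|\mathcal E(f-f^*)\|_\mu\le Ce^{-3L}.\tag{4.10}$$

Next we bound $\Delta=(P\mathcal E)^*-P\mathcal E^*$. Fix $T$ with $|T|\le D$ and write $\mathcal E=\sum_{z\in\{\pm1\}^T}\mathbf 1_{x_T=z}\,\mathcal E_z$, where $\mathcal E_z$ is a restriction. If $v$ is a function of $x_T$ with $|v|\le1$, then
$$(v\mathcal E_z)^*-v\,\mathcal E_z^*=-\sum_{U\subseteq T}\hat v(U)\phi_U\sum_{N-|U|<k\le N}\mathcal E_z^{=k}.$$
By (4.9), this has norm at most $n^DCt'e^{-cN/(2t')}$.

Using this for $v=\chi_T\mathbf 1_{x_T=z}$ and for $v=\mathbf 1_{x_T=z}$ bounds $(\chi_T\mathcal E)^*-\chi_T\mathcal E^*$. The polynomial $P$ has at most $(n+1)^D$ monomials $\chi_T$, with coefficients at most $\|P\|_\infty$ in absolute value. Hence
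$$\|\Delta\|_\mu\le(2s)^D(n+1)^D\,2^{D+1}n^D\,Ct'e^{-cN/(2t')}\le e^{-3L}.$$
The last inequality holds for small $b$, since $N$ then exceeds any prescribed power of $L$.

Finally, $f=P+f\mathcal E-P\mathcal E$ and $P^*=P$, so
$$f^*=P+(f\mathcal E)^*-P\mathcal E^*-\Delta.$$
On $\{\mathcal E=0\}$ we have $P=f\in\{0,1\}$, and thus $|f-f^*|\le|(f\mathcal E)^*|+|\mathcal E^*|+|\Delta|$. Together with (4.10), this proves the lemma. ∎

*Proof of Theorem 3.2.* Take $b$ as in Lemma 4.5, so that $\|f-f^*\|_\mu\le\varepsilon/2$. For an integer $\ell\ge t$, put
$$w_k=\min\Big(1,\frac{(k-\ell)_+}\ell\Big),\qquad p_f=\sum_{k\le N}(1-w_k)f^{=k}.$$
Then $\deg p_f<2\ell$. For $|z|>1$,
$$w(z):=\sum_{k\ge0}w_kz^{-k}=\frac{z^{1-\ell}(1-z^{-\ell})}{\ell(z-1)^2}.$$
The difference $f^*-p_f$ is the average of $w(z)\sum_{k\le N}z^kf^{=k}$ over the circle $|z|=r_1$. The average of $|z-1|^{-2}$ over this circle is $1/(r_1^2-1)$. Lemma 4.3 gives
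$$\|f^*-p_f\|_\mu\le\frac{10\,r_1^{1-\ell}}{\ell(r_1^2-1)}\le Ce^{-c\ell/t}.$$
This is at most $\varepsilon/2$ for $\ell=\lceil C't\log(1/\varepsilon)\rceil$. ∎

## 5. Decay of correlations for spin glasses

We prove Theorem 3.3 by the cavity method [16]. The estimates must be strong enough for a union bound over all small sets of spins. Put $\tau=n^{-\theta}$ and $j_0=n^{\theta/20}$. All sets $S,S'$ below are nonempty and have size at most $j_0$, and $j=|S|$. Constants depend on $\xi$, $h$ and $\theta$.

### 5.1 Cavity measures

Reducing squares gives $H=\sum_TG_T\chi_T$ with independent centered Gaussians $G_T$. For $\emptyset\ne U\subseteq S$, define
$$Y_{S,U}=\sum_{T\cap S=U}G_T\chi_{T\setminus U},\qquad V_S=\sum_{\emptyset\ne U\subseteq S}\chi_UY_{S,U}.$$
For fixed $S$, the processes $Y_{S,U}$ are independent and do not depend on $x_S$.

The covariance $c_U(x,x')$ of $Y_{S,U}$ is the coefficient of $\chi_U$ in
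$$z\in\{\pm1\}^S\ \mapsto\ n\,\xi\Big(\frac1n\sum_{i\notin S}x_ix_i'+\frac1n\sum_{i\in S}z_i\Big).$$
The mean value theorem gives
$$|c_U|\le Cn^{1-|U|},\qquad c_{\{i\}}(x,x')=\xi'(R(x,x'))+O(j/n).\tag{5.1}$$
In particular, $\operatorname{Var}V_S(x)\le Cj$.

Define the cavity measure $\mu_S\propto\exp(H-V_S+h\sum_{i\notin S}x_i)$. It is measurable with respect to $\mathcal F_S=\sigma(G_T:T\cap S=\emptyset)$. Under $\mu_S$, the vector $x_S$ is uniform and independent of the other spins. We have
$$\frac{d\mu}{d\mu_S}=\frac{e^{V_S+h\sum_{i\in S}x_i}}{Z_S},$$
where $Z_S$ is the normalizing constant. By Jensen's inequality, $\mathbb EZ_S^4\le e^{Cj}$, and the average of the numerator over $x_S$ is at least $1$. Hence $Z_S\ge1$, and the law of $x_{S^c}$ under $\mu_S$ is at most $Z_S$ times its law under $\mu$.

Changing spins in $S\cup S'$ moves the overlap by at most $4j_0/n\le\tau$. Therefore
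$$\vartheta(S,S'):=(\mu_S\otimes\mu_{S'})(|R-q|>2\tau)\le Z_SZ_{S'}\,\mu^{\otimes2}(|R-q|>\tau).$$
Cauchy–Schwarz and $(\mathbf H_2^\theta)$ give $\mathb E\vartheta(S,S')\le e^{Cj_0-n^\theta/2}$. By Markov's inequality and a union bound, with probability $1-O(n^{-2})$,
$$\vartheta(S,S')\le\epsilon_0:=e^{-n^\theta/4}\qquad\text{for all }S,S'.\tag{5.2}$$

For $i\in S$, put
$$\bar Y_{S,i}=\mu_S(Y_{S,\{i\}}),\qquad m_{S,i}=\tanh(h+\bar Y_{S,i}),\qquad m_i=m_{\{i\},i},\qquad\sigma=\tau^{1/4}.$$

### 5.2 Correlations around the cavity means

**Lemma 5.1.** *With probability $1-O(n^{-2})$, every $S$ satisfies*
$$\Big|\mu\Big(\prod_{i\in S}(x_i-m_{S,i})\Big)\Big|\le\sigma^{|S|}.$$

*Proof.* For $x=\pm1$ and real $y$, we have $(x-\tanh y)e^{xy}=x/\cosh y$. Since $Z_S\ge1$, the quantity to be bounded is at most $|X_S|$, where
$$X_S=\mu_S\big(\chi_Se^{\widetilde V}\big),\qquad\widetilde V=V_S-\sum_{i\in S}\bar Y_{S,i}x_i.$$

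Condition on $\mathcal F_S$ and suppose that $\vartheta(S,S)\le\epsilon_0$. The process $\widetilde V$ is then centered Gaussian, with covariance
$$\widetilde C(x,x')=\sum_U\tilde c_U(x,x')\chi_U(x)\chi_U(x').$$
Here $\tilde c_U=c_U$ for $|U|\ge2$, and for singletons
$$\tilde c_U(x,x')=c_U(x,x')-\mu_S(c_U(x,\cdot))-\mu_S(c_U(\cdot,x'))+\mu_S^{\otimes2}(c_U).$$
These coefficients depend only on spins outside $S$, and $|\widetilde C|\le Cj$ everywhere.

Fix an even integer $M\ge20/\theta$. Gaussian integration gives
$$\mathbb E[X_S^M\mid\mathcal F_S]=\mu_S^{\otimes M}\Big[\prod_{\ell\le M}\chi_S(x^\ell)\,\exp\Big(\frac12\sum_{\ell,\ell'}\widetilde C(x^\ell,x^{\ell'})\Big)\Big].\tag{5.3}$$

By Markov's inequality, the set of $x$ with $\mu_S(|R(x,\cdot)-q|>2\tau)>\tau$ has $\mu_S$-mass at most $\epsilon_0/\tau$. Thus (5.1) shows that, outside a set of tuples of mass at most $C\epsilon_0/\tau$,
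$$|\tilde c_U(x^\ell,x^{\ell'})|\le(C\tau)^{|U|}\qquad\text{for all }U\text{ and }\ell\ne\ell'.\tag{5.4}$$
For $|U|\ge2$, this simply uses $n^{1-|U|}\le\tau^{|U|}$. The exceptional tuples contribute at most $e^{Cj}\epsilon_0/\tau$ to (5.3).

Now fix spins outside $S$ satisfying (5.4), and average over the remaining $Mj$ uniform spins. The diagonal terms in (5.3) do not involve them and give a factor at most $e^{Cj}$.

Expand the exponential of the off-diagonal terms as a power series in these spins, without reducing squares. A monomial survives the averaging only if it contains each spin, so its degree is at least $Mj$. Let $\Lambda=(C\tau j)^{-1/2}\ge1$, with $C$ as in (5.4). The absolute coefficients of such monomials sum to at most
$$\Lambda^{-Mj}\exp\Big(\frac{M^2}2\sum_{U\subseteq S}(C\tau\Lambda^2)^{|U|}\Big)\le e^{2M^2}(C\tau j)^{Mj/2}.$$

Since $\tau j\le\tau^{19/20}$ and $j_0\log n=o(n^\theta)$, (5.3) is at most $2\tau^{9Mj/20}$ for large $n$. Hence
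$$\Pr\big(|X_S|>\sigma^j,\ \vartheta(S,S)\le\epsilon_0\big)\le2\tau^{Mj/5}\le2n^{-4j}.$$
Sum over the at most $n^j$ sets of each size, and use (5.2). ∎

### 5.3 A common center

**Lemma 5.2.** *With probability $1-O(n^{-2})$, we have $1-m_i^2\ge e^{-C\sqrt{\log n}}$ for all $i$, and $|m_{S,i}-m_i|\le\sigma$ for all $S$ and $i\in S$.*

*Proof.* Condition on $\mathcal F_{\{i\}}$, which contains $\mathcal F_S$. Then $\bar Y_{\{i\},i}$ is a centered Gaussian of variance at most $C$. This gives the first claim.

The covariance between $Y_{S,\{i\}}(x)$ and $Y_{\{i\},\{i\}}(x')$ comes from their common terms, and equals $c_{\{i\}}(x,x')$ in (5.1). Suppose that the bounds (5.2) hold for the pairs formed from $S$ and $\{i\}$. This event is $\mathcal F_{\{i\}}$-measurable. On it, the variances of $\bar Y_{S,i}$ and $\bar Y_{\{i\},i}$, and their covariance, all equal $\xi'(q)+O(\tau)$.

Their difference is therefore a centered Gaussian of variance $O(\tau)$. It exceeds $\sigma$ in absolute value with probability at most $2e^{-cn^{\theta/2}}$. Since $\tanh$ is $1$-Lipschitz, a union bound over $(S,i)$ proves the second claim. ∎

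*Proof of Theorem 3.3.* Work on the events of Lemmas 5.1 and 5.2. Put
$$A(S)=\mu\Big(\prod_{i\in S}(x_i-m_i)\Big),\qquad A(\emptyset)=1.$$
Expanding the product of Lemma 5.1 around $m$ gives
$$|A(S)|\le\sigma^j+\sum_{U\subsetneq S}|A(U)|\,\sigma^{j-|U|}.$$
Let $\rho=4j_0\sigma=4n^{-\theta/5}$. Induction on $j$ gives $|A(S)|\le\rho^j$, because
$$\sigma^j+(\rho+\sigma)^j-\rho^j\le\rho^j\big(\tfrac14+e^{1/4}-1\big)\le\rho^j.$$
Dividing by $\prod_{i\in S}\sqrt{1-m_i^2}\ge e^{-Cj\sqrt{\log n}}$ proves $(\mathbf H_1^{\theta/20})$ for large $n$.

If $q=h=0$, then $\bar Y_{S,i}$ itself has conditional variance $\xi'(0)+O(\tau)=O(\tau)$. Lemma 5.2 and the argument above then hold with $m=0$. ∎

## Appendix A. Proof of Lemma 2.1

Put $v=\xi(1)$. For $\Delta\ge0$, define
$$w_\Delta(x)=e^{H(x)-nv/2}\,\mathbf 1_{H(x)\le nv+\Delta},\qquad Z_\Delta=2^{-n}\sum_xw_\Delta(x),\qquad Z=Z_\infty.$$
Gaussian tilting gives $\mathbb EZ_0=1/2$ and $\mathbb E(Z-Z_\Delta)\le e^{-\Delta^2/(2nv)}$.

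Let $y=|R(x,x')|$ and $\alpha=\xi(y)/(v+\xi(y))\le y^2$. The sum $H(x)+H(x')$ has variance at most $2n(v+\xi(y))$. Therefore
$$\mathbb E\,w_\Delta(x)w_\Delta(x')\le e^{-nv+2\alpha(nv+\Delta)}\,\mathbb Ee^{(1-\alpha)(H(x)+H(x'))}\le e^{\alpha(nv+2\Delta)}.$$
The fraction of pairs with a given overlap is at most $e^{-nI(y)}$. By $(\mathbf H_3)$, each of the $n+1$ overlap values contributes to $\mathbb EZ_\Delta^2$ at most
$$\exp(-c_0ny^4+2\Delta y^2).\tag{A.1}$$

In particular $\mathbb EZ_0^2\le n+1$, and the Paley–Zygmund inequality gives $\Pr(Z\ge1/4)\ge1/(16(n+1))$. The function $\log Z$ is $\sqrt{nv}$-Lipschitz in the couplings. Gaussian concentration yields first $\mathbb E\log Z\ge-C\sqrt{n\log n}$, and then
$$\Pr\big(Z<e^{-n^{3/5}}\big)\le e^{-cn^{1/5}}.$$

Take $\Delta=n^{17/20}$. For $y>n^{-1/20}$ and large $n$, (A.1) is at most $e^{-c_0n^{4/5}/2}$. Hence
$$\mathbb E\mu^{\otimes2}\big(|R|>n^{-1/20}\big)\le e^{-cn^{1/5}}+2e^{n^{3/5}-n^{7/10}/(2v)}+(n+1)e^{2n^{3/5}-c_0n^{4/5}/2}.$$
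This is at most $e^{-n^{1/20}}$ for large $n$. ∎

## Appendix B. Proof of Lemma 4.1

Draw $X,X'$ independently from $\pi$. Let $\rho$ record the coordinates where they agree, together with the common values. Given $\rho$, the other coordinates of $X$ are uniform. Let $\tilde f_\rho(S)$ be the uniform Fourier coefficients of the corresponding restriction of $f$. Then
$$\mathbb E\tilde f_\rho(S)=\mathbb E\Big[f(X)\prod_{i\in S}\frac{X_i-X_i'}2\Big]=\hat f(S)\prod_{i\in S}\frac{\sqrt{1-m_i^2}}2.$$
The second claim follows from Theorem 3.1.

For $u\in[0,1]$, form $X''$ by independently taking $X_i$ with probability $(1+u)/2$, and $X'_i$ otherwise. Computing $\mathbb Ef(X)f(X'')$ with and without conditioning on $\rho$ gives
$$\sum_S\Big(\frac{1+u}2\Big)^{|S|}\hat f(S)^2=\mathbb E\sum_Su^{|S|}\tilde f_\rho(S)^2.$$
Both sides are polynomials in $u$, so the identity also holds at $u=1+1/(2t)$. By Theorem 3.1, the right side is then at most
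$$1+2\sum_{k\ge1}(u^k-u^{k-1})e^{-k/t}\le1+\frac1t\sum_{k\ge1}e^{-k/(2t)}\le3.\qquad∎$$

## References

[1] S. Aaronson. A counterexample to the generalized Linial–Nisan conjecture. ECCC, 2010.

[2] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[3] E. Blais, R. O'Donnell and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning* 80, 2010.

[4] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *Journal of the ACM* 57, 2010.

[5] G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[6] W. Feng, X. Yang, Y. Yu and Y. Zhang. Learning AC⁰ under locally sampleable graphical models. arXiv:2607.08303, 2026.

[7] M. Furst, J. Jackson and S. Smith. Improved learning of AC⁰ functions. *COLT*, 1991.

[8] D. Gamarnik, A. Jagannath and E. C. Kızıldağ. Shattering in the Ising pure p-spin model. arXiv:2307.07461, 2023.

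[9] A. T. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing* 37, 2008.

[10] V. Kanade and E. Mossel. MCMC learning. *COLT*, 2015.

[11] N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM* 40, 1993.

[12] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[13] R. Raz and A. Tal. Oracle separation of BQP and PH. *STOC*, 2019.

[14] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. *CCC*, 2017.

[15] M. Talagrand. Rigorous low-temperature results for the mean field p-spins interaction model. *Probability Theory and Related Fields* 117, 2000.

[16] M. Talagrand. *Mean Field Models for Spin Glasses*, Volumes I and II. Springer, 2011.
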